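# Exact Limits of Moving Target Enclosing with a Single Range Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of unmanned aerial vehicles (UAVs) with first-order dynamics, speed limit $U$ and sampling period $T$ must hold a formation of radius $\rho$ around a moving target. Only one UAV senses the target, and it measures only a noise-free range. Nothing is known about the target's motion except a speed bound $\kappa U$ with $0<\kappa<1$. We determine the best worst-case steady-state distance between the formation center and the target. For deterministic controllers in the plane, it is at least $\kappa\rho$ for every $T$, and an explicit controller attains $\kappa\rho+O(UT)$ as $T\to0$. Hence, under deterministic control with fast sampling, a regular $n$-gon can keep every such target in its interior if and only if $\kappa<\cos(\pi/n)$. In dimension $m\ge3$, for $\kappa\le 1/(2m-1)$, the optimal deterministic error tends to $\sqrt{2(m-1)/m}\,\kappa\rho$. In the plane, randomization removes this floor if the target cannot react to a random move within the same sampling step. For fixed $\kappa$ and small $T$, the optimal mean error then has order $\rho^{2/3}(UT)^{1/3}$.

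## I. INTRODUCTION

Enclosing a moving target is a basic formation task in surveillance, escort and aerial filming. Range sensors suit this task because they are light and omnidirectional, and often only one member of the team can sense the target.

Liu, Liu, Hu and Zhang [1] identify enclosing from local distance measurements as an open issue. They combine a rotating formation with the persistently excited estimator of [2], and their design needs only one sensing UAV. However, it assumes that every UAV knows the target's velocity. Later work by that group drops this assumption but measures the target's relative position [3] or bearing [4].

Other range-based designs restrict the target or add sensors. A single agent can approximately circumnavigate a slowly drifting target [5], and can regulate its range to a target of bounded speed and acceleration [6], [7]. Regulating the range does not locate the target inside a formation. Two ranging agents give bounded encirclement error [8], and encirclement can be guaranteed when the evader's position is known [9].

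Less is known about what cannot be done. Range-only observability theory describes indistinguishable "ghost" trajectories for parametric target motions [10], [11]. Worst-case tracking with a prescribed relative localization error is studied in [12]. To our knowledge, the optimal accuracy with one range sensor and an arbitrary speed-bounded target has not been determined.

This paper determines it. With $\kappa<1$ the ratio of the target's speed limit to that of the UAVs, the contributions are as follows.

1. In the plane, no deterministic controller can resolve a certain arc of bearings of half-angle $\arcsin\kappa$ (Theorem 1).
2. For every $\kappa<1$ and small $T$, an explicit controller holds the target within $O(UT)$ of such an arc (Theorem 2). This gives the optimal error $\kappa\rho$, the threshold $\cos(\pi/n)$, and all open regions to which a translating formation can confine the target (Corollary 1).
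3. In dimension $m\ge3$, for $\kappa\le1/(2m-1)$, the limiting error is larger by exactly the factor $\sqrt{2(m-1)/m}$ (Theorem 3).
4. In the plane, random probing that the target cannot anticipate gives an error of order $T^{1/3}$, and this order is optimal (Theorem 4).

**Notations:** The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. The Euclidean norm and real inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For any sequence, $\Delta x(k)=x(k+1)-x(k)$. The letters $c,C$ denote positive constants that may change between uses. Design parameters such as $N$ are local to each controller.

## II. PRELIMINARIES

### A. Interaction Topology

There are $n\ge3$ UAVs, labeled $1,\dots,n$. The target is labeled $0$. All motion is planar unless a dimension $m$ is specified.

**Assumption 1.** The communication graph is complete. Each UAV measures its own displacement, in a frame of common orientation, and its distances to the other UAVs. Only UAV 1 senses the target.

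### B. System Dynamics and Measurements

As in [1], the motion is described by

$$\Delta p_j(k)=Tu_j(k),\quad |u_j(k)|\le U\quad(1\le j\le n),\qquad \Delta p_0(k)=w(k).$$

The only measurement of the target is $d(k)=|p_0(k)-p_1(k)|$.

**Assumption 2.** The target satisfies $|w(k)|\le U_0T$ for a known $U_0\in(0,U)$. Every such path is called *admissible*.

Throughout, we write

$$h=UT,\qquad \kappa=U_0/U,\qquad \alpha=\arcsin\kappa,\qquad v(k)=\Delta p_1(k).$$

Thus $|v|\le h$ and $|w|\le\kappa h$. Range increments are linearized as follows.

**Lemma 1.** If $x\ne0$ and $x',x''$ lie within distance $\ell$ of $x$, then

$$\Big||x''|-|x'|-\big\langle x''-x',x/|x|\big\rangle\Big|\le 2\ell\,|x''-x'|/|x|.$$

*Proof.* Integrate the gradient of the norm from $x'$ to $x''$, using

$$\big|\,y/|y|-x/|x|\,\big|\le2|y-x|/|x|.\tag{1}$$

∎

### C. Problem Statement

The formation center is $p=\frac1n\sum_{j=1}^np_j$, and the tracking error is $\tilde p=p_0-p$.

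A *controller* is a measurable rule that assigns inputs within the speed limit to every measurement history. A *randomized* controller may also use a private random seed. A controller has *standoff* $\rho$ if $|p_1(k)-p(k)|\ge\rho$ after a time that depends only on the initial UAV positions. Define

$$E_{\rm det}=\inf\,\sup\,\limsup_{k\to\infty}|\tilde p(k)|,\qquad E_{\rm rand}=\inf\,\sup\,\limsup_{k\to\infty}\mathbb E|\tilde p(k)|.$$

The infima range over deterministic and randomized controllers with standoff $\rho$, respectively. The suprema range over initial positions and admissible paths, chosen without knowledge of the seed.

The objective is to determine these quantities. Our lower bounds hold even if the UAVs know their own absolute positions.

## III. CIRCULAR FORMATION DESIGN

The UAVs form a regular polygon that rotates at a rate $\omega\ge0$:

$$p_j=p-\rho e^{\mathrm i(\vartheta+2\pi(j-1)/n)},\qquad \Delta\vartheta=T\omega,\qquad \Delta p(k)=e^{\mathrm i\vartheta(k+1)}b(k).\tag{2}$$

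UAV 1 computes and broadcasts the command $b(k)$. Put $\nu=\rho\omega/U$ and $h_c=(1-\nu)h$. All speed limits hold when $|b|\le h_c$.

Let $z=e^{-\mathrm i\vartheta}(p_0-p_1)$ be the target's position relative to UAV 1 in the rotating frame. Then $|\tilde p|=|z-\rho|$ and

$$\Delta z=-b+f,\qquad f(k)=e^{-\mathrm i\vartheta(k+1)}w(k)+(e^{-\mathrm iT\omega}-1)(z(k)-\rho).\tag{3}$$

For a design range $r>0$, the deterministic controller will hold $z$ near the arc

$$\mathcal A_r=\{re^{\mathrm i\theta}:|\theta|\le\alpha\}.$$

The largest distance from this arc to the formation center is $R=|re^{\mathrm i\alpha}-\rho|$. We require

$$U_0+\omega(\rho+R)<U,\tag{4}$$

which always holds for $\omega=0$.

**Remark.** The distance $R$ is smallest at $r=\rho\cos\alpha$, where $R=\kappa\rho$. The best range to hold is therefore smaller than the formation radius.

## IV. RELATIVE LOCALIZATION AND TRACKING CONTROL

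### A. Assembly and Target Acquisition

This subsection applies in any dimension.

First, UAV 1 hovers while every other UAV takes one step along each coordinate axis. A step $y$ from the relative position $x=p_j-p_1$ reveals

$$\langle x,y\rangle=\tfrac12\big(|x+y|^2-|x|^2-|y|^2\big),$$

which is the identity used in [1], [2]. Each UAV thus learns its relative position exactly and flies to its slot. The time needed depends only on the initial UAV positions.

For the deterministic controllers, the formation then acquires the target while translating. Let $\mathbf a$ be the unit vector from UAV 1 to the center, and let $\gamma_0=(1-\kappa)/2$. Fix a cyclic list of $I$ unit vectors such that every unit vector has inner product at least $1-\gamma_0/2$ with one of them. Put

$$K=I+\lceil(3I+1)/\gamma_0\rceil,\qquad C_1=1+32K/\gamma_0.$$

1. *Approach.* Step by $h$ in the current direction of the list. If $\Delta d>-\gamma_0h$, switch to the next direction. Repeat until $d\le C_1h$.
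2. *Retreat.* Step by $-h\mathbf a$ until $d\ge r$.

**Lemma 2.** Let $h$ be sufficiently small relative to $r$ and $\rho$, and allow errors of at most $h^2/\rho$ in $d$. Acquisition ends within a time bounded in terms of the initial range. At its end, $|d-r|\le3h$, and the angle between $p_0-p_1$ and $\mathbf a$ is at most $\alpha+Ch/r$.

*Proof.* Consider $K$ consecutive approach steps. Take the listed direction closest to the target's bearing at the first of them. By Lemma 1, every step in that direction has

$$\Delta d\le(\kappa-1+\gamma_0/2)h+\frac{8Kh}{C_1-1}+\frac{2h^2}{\rho}\le-\gamma_0h.$$

This direction is never abandoned during the $K$ steps, so fewer than $I$ switches occur. The range therefore falls by at least $(K-I)\gamma_0h-3Ih\ge h$, and the approach ends.

After $l$ retreat steps, $p_0-p_1=x+lh\mathbf a+W$, where $|x|\le(C_1+1)h$ and $|W|\le\kappa lh$. Hence the retreat ends, with $r\le d\le r+3h$. The vector $lh\mathbf a+W$ makes an angle of at most $\alpha$ with $\mathbf a$. Adding $x$ changes this angle by at most $Ch/r$. ∎

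### B. Deterministic Estimator and Controller

Under (4), the number $\kappa_1=(\kappa+\nu R/\rho)/(1-\nu)$ lies in $[\kappa,1)$. With $G(\chi)=-\ln\cos\chi$, set

$$\gamma=\frac{1-\kappa_1}4,\quad \bar\chi=\arcsin(1-2\gamma),\quad M=\frac2{\gamma\cos^2\bar\chi},\quad N=\Big\lceil\frac{\pi M+MG(\bar\chi)+4}\gamma\Big\rceil.$$

Note that $\bar\chi>\alpha$. After acquisition, the rotation starts and the following cycle of $N+1$ steps is repeated.

1. Set $\sigma=1$ if $d\ge r$, and $\sigma=-1$ otherwise.
2. *Test.* Apply $b=-\mathrm ih_c$ once. Set $s=-1$ if $\Delta d>0$, and $s=1$ otherwise.
3. *Sweep.* Starting from $\psi=0$, apply for $N$ steps

$$b=-\mathrm is\,h_ce^{\mathrm i\psi},\qquad \Delta\psi=\frac sM\Big(\frac{\Delta d}{h_c}+\sigma\gamma\Big).\tag{5}$$

**Remark.** The test rules out escape through one end of the arc. The sweep moves the target away from the other end and corrects the range at the same time. The variable $\psi$ is a bearing estimate. Steering a heading by the measured output is an idea known from bounded extremum seeking [13].

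### C. Randomized Estimator and Controller

Here we allow any prescribed formation $p_j=p+r_j(k)$ with

$$\textstyle\sum_jr_j=0,\qquad |r_1|\le\rho,\qquad |\Delta r_j|\le\nu h,\qquad \kappa+\nu<1.\tag{6}$$

This covers rotating and affinely deformed patterns like those of [1], subject to the speed budget. Put $h_c=(1-\nu)h$, $N=\lceil(\rho/h)^{2/3}\rceil$ and $Q=\lceil4/(1-\kappa-\nu)\rceil$. After assembly, repeat the following cycle, whose starting time is denoted by $k_0$.

1. *Probe.* For $N$ steps, set $\Delta p(k)=h_c\xi(k)$. The $\xi(k)$ are independent and uniform on $\{\pm1,\pm\mathrm i\}$.
2. *Estimate* $\tilde p(k_0)$ by
$$\hat p=r_1(k_0)-\frac{2d(k_0)}{Nh_c}\sum_{k=k_0}^{k_0+N-1}\xi(k)\Delta d(k).\tag{7}$$
3. *Move.* For $QN$ steps, set $\Delta p=h_c\hat p/|\hat p|$. Use any direction if $\hat p=0$.

**Remark.** Rejecting bounded disturbances by correlating with random probes is the principle of the randomized stochastic approximation methods in [14], [15].

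## V. CONVERGENCE ANALYSIS

### A. The Limit of Deterministic Localization

Rotating the relative trajectory leaves all ranges unchanged, as is familiar from [10], [11]. We show that a whole arc of rotated copies can obey the speed bound, whatever the UAVs do.

**Theorem 1.** Fix a deterministic controller, initial UAV positions, $\zeta(0)\in\mathbb C$ and $\phi(0)\in[0,\alpha]$. There are a sequence $\zeta(k)$ and a nondecreasing sequence $\phi(k)\to\alpha$ such that the paths

$$p_0^t(k)=p_1(k)+e^{\mathrm it\phi(k)}\zeta(k),\qquad -1\le t\le1,$$

are all admissible and all produce the same UAV motion. Moreover,

$$\max_{t=\pm1}|p_0^t(k)-p(k)|\ge|p_1(k)-p(k)|\sin\phi(k).\tag{8}$$

*Proof.* Suppose the paths are defined up to time $k$. They have the same range history, so the controller chooses the same inputs for all of them. Define

$$\zeta(k+1)=\zeta(k)-v(k)\cos\phi(k),$$

$$\phi(k+1)=\min\Big\{\alpha,\ \phi(k)+\frac{h(\kappa-\sin\phi(k))}{|\zeta(k+1)|+h}\Big\}.$$

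With $\phi=\phi(k)$, this gives

$$\Delta p_0^t(k)=(1-e^{\mathrm it\phi}\cos\phi)\,v(k)+\big(e^{\mathrm it\phi(k+1)}-e^{\mathrm it\phi}\big)\zeta(k+1).$$

For $|t|\le1$,

$$|1-e^{\mathrm it\phi}\cos\phi|^2=1-2\cos\phi\cos t\phi+\cos^2\phi\le\sin^2\phi.$$

Hence $|\Delta p_0^t|\le h\sin\phi+h(\kappa-\sin\phi)=\kappa h$.

Since $|\zeta(k)|\le|\zeta(0)|+kh$, the series $\sum_kh/(|\zeta(k)|+h)$ diverges. This forces $\phi(k)\to\alpha$.

If $\zeta(k)=0$, then (8) is immediate. Otherwise, the rays from $p_1$ through $p_0^{1}$ and $p_0^{-1}$ form an angle $2\phi<\pi$. One of them makes an angle of at least $\phi$ with $p-p_1$. Every point of that ray is at least $|p-p_1|\sin\phi$ away from $p$. ∎

**Remark.** With $\phi(0)=0$, all paths start at the same point, so knowing the initial target position does not help. With $\phi(0)=\alpha$, the two extreme paths are copies of UAV 1's own path, rotated and scaled by $\kappa$. They are as smooth as that path, and no deterministic excitation separates them.

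### B. Convergence of the Deterministic Controller

**Theorem 2.** Let Assumptions 1 and 2 and condition (4) hold. There are $c,C$, depending only on $\kappa$, $\nu$ and $r/\rho$, with the following property. If $h\le c\rho$, the controller of Sections IV-A and IV-B gives

$$\operatorname{dist}(z(k),\mathcal A_r)\le Ch$$

at all times after acquisition, for all initial positions and every admissible target. This remains true if each $d(k)$ has an error of at most $h^2/\rho$.

*Proof.* Scale lengths so that $\rho=1$, and let $d$ denote the measured range. Put $L=3(N+1)h$ and $\theta=\arg z$. We show that, for a large constant $C_0$ and all sufficiently small $h$, every cycle starts with

$$|d-r|\le L,\qquad |\theta|\le\alpha+C_0h+4L/r.\tag{9}$$

Lemma 2 gives (9) for the first cycle. Suppose a cycle starts in (9), with $\theta=\theta_0$.

While $z$ is within $L$ of its starting value, it is within $O(h)$ of $\mathcal A_r$. By (3), it then satisfies

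$$|f|\le\kappa h+T\omega\big(R+O(h)\big)=\kappa_1h_c+O(h^2)\le h_c.$$

Thus $|\Delta z|\le2h_c$ and $|\Delta d|\le3h_c$. By induction, $z$ and $d$ move by at most $L$ during the cycle, and $\theta$ moves by at most $4L/r$. Lemma 1 gives, at every step of the cycle,

$$\Delta d=\operatorname{Re}(e^{-\mathrm i\theta_0}\Delta z)+O(h^2).\tag{10}$$

*1) The test selects the correct sense.* Since $h_c+T\omega=h$, the test step has

$$\Delta z=\mathrm ih+e^{-\mathrm i\vartheta(k+1)}w-\mathrm iT\omega z+O(h^2).$$

The third term is orthogonal to $z$. Hence

$$|\Delta d-h\sin\theta_0|\le\kappa h+O(h^2).$$

This remainder uses only $r/2\le|z|\le2r$, so its constant does not depend on $C_0$. Since $\cos\alpha>0$, we can fix $C_0$ so large that

$$|\theta_0|>\alpha+C_0h\quad\Longrightarrow\quad s=-\operatorname{sign}\theta_0.\tag{11}$$

*2) The estimation error stays below a right angle.* During the sweep, define

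$$\chi=\psi-\theta_0,\qquad y=\frac{\Delta d}{h_c}+\sigma\gamma+\mathrm i\,\frac{\operatorname{Im}(e^{-\mathrm i\theta_0}\Delta z)}{h_c}.$$

By (3), (5) and (10),

$$y=\mathrm ise^{\mathrm i\chi}+g,\qquad |g|\le\kappa_1+\gamma+O(h)\le1-2\gamma=\sin\bar\chi.\tag{12}$$

Therefore

$$M\Delta\chi=s\operatorname{Re}y=-\sin\chi+s\operatorname{Re}g.\tag{13}$$

The map $\chi\mapsto\chi-(\sin\chi)/M$ is increasing, so (13) preserves the interval $[-\bar\chi,\bar\chi]$. Initially $|\chi|=|\theta_0|\le\bar\chi$. Hence $|\chi|\le\bar\chi$ and $|\Delta\chi|\le2/M$ throughout the sweep.

*3) The range moves toward $r$.* Summing (13) over the sweep gives $|\sum\operatorname{Re}y|\le\pi M$. Including the test step, we obtain

$$\sigma(d_{\rm end}-d_{\rm start})\le(3+\pi M-\gamma N)h_c<0.$$

The change has size at most $L$, so the first inequality in (9) is preserved.

*4) The bearing moves in the sense $s$.* By (12), $\langle y,\mathrm ise^{\mathrm i\chi}\rangle\ge2\gamma$. Using (13), this reads

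$$s\cos\chi\,\operatorname{Im}y\ge2\gamma+M\Delta\chi\sin\chi.$$

Hence $s\operatorname{Im}y\ge2\gamma+M\Delta\chi\tan\chi$. On $[-\bar\chi,\bar\chi]$ we have $G'=\tan$ and $G''\le1/\cos^2\bar\chi$. Taylor's formula gives

$$M\Delta\chi\tan\chi\ge M\Delta G(\chi)-\frac2{M\cos^2\bar\chi}=M\Delta G(\chi)-\gamma.$$

The terms $\Delta G(\chi)$ telescope, and $0\le G(\chi)\le G(\bar\chi)$. Summing and including the test step gives

$$s\operatorname{Im}(e^{-\mathrm i\theta_0}z_{\rm end})\ge\big(\gamma N-MG(\bar\chi)-2\big)h_c>0.$$

Thus $\theta_{\rm end}-\theta_0$ has sign $s$ and size at most $4L/r$.

If $|\theta_0|\le\alpha+C_0h$, the size bound alone preserves the second inequality in (9). Otherwise, (11) shows that $\theta$ moves toward zero, which also preserves it.

So (9) holds for every cycle. Since $z$ moves by at most $L=O(h)$ within a cycle, the theorem follows. ∎

**Remark.** For $\omega=0$, equation (3) does not involve the shape of the formation. Theorem 2 then applies to any translating formation and any axis $\mathbf a$.

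Say that a controller *confines* the target to a set $\mathcal O$ if $p_0-p_1\in\mathcal O$ for every admissible path, after a time depending only on $d(0)$ and the initial UAV positions.

**Corollary 1.** In the plane, for every $\kappa\in(0,1)$, the following hold for deterministic controllers.

(a) $E_{\rm det}\ge\kappa\rho$ for every $T$, and $E_{\rm det}\le\kappa\rho+O(UT)$ as $T\to0$. The upper bound is attained by a regular polygon rotating at any fixed rate with $0\le\rho\omega<U(1-\kappa)/(1+\kappa)$.

(b) A translating formation can confine the target to an open set $\mathcal O$ for all sufficiently small $T$ if and only if $\mathcal O$ contains an arc $\{\zeta e^{\mathrm i\theta}:|\theta|\le\alpha\}$ for some $\zeta\in\mathbb C$.

(c) If $\kappa<\cos(\pi/n)$ and $T$ is sufficiently small, a regular $n$-gon can eventually keep every admissible target in its interior. If $\kappa\ge\cos(\pi/n)$, this is impossible for every $T$, even if the polygon may change its size and orientation.

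*Proof.* (a) By (8), one of the two paths $t=\pm1$ has $\limsup|\tilde p|\ge\kappa\rho$. For the upper bound, apply Theorem 2 with $r=\rho\cos\alpha$. Then $R=\kappa\rho$, and (4) is the stated condition on $\omega$.

(b) Necessity follows from Theorem 1 with $\phi(0)=\alpha$. For sufficiency, openness lets us assume $\zeta\ne0$. The set $\mathcal O$ contains a neighborhood of the compact arc, so Theorem 2 applies with $\omega=0$, $r=|\zeta|$ and $\mathbf a=\zeta/r$.

(c) The inradius is $\rho\cos(\pi/n)$, so (a) gives the first claim. If $\kappa\ge\cos(\pi/n)$, then $2\alpha\ge\pi-2\pi/n$, which is the interior angle at UAV 1. Take $\phi(0)=\alpha$ in Theorem 1. The two extreme paths are never both in the interior, so one of them lies outside the interior infinitely often. ∎

**Remark.** A range error bound $\delta>h^2/\rho$ can be handled by running the controller once every $\lceil\sqrt{\rho\delta}/h\rceil$ samples. Theorem 2, applied with this longer period, gives the error bound $\kappa\rho+O(h+\sqrt{\rho\delta})$ when $h/\rho$ and $\delta/\rho$ are small.

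### C. Tracking Error in Higher Dimensions

In $\mathbb R^m$, the two ends of the arc are replaced by the vertices of a simplex. Put $J=\sqrt{2(m-1)/m}$. By Jung's theorem [16], this is the largest circumradius of a set of diameter 2 in $\mathbb R^{m-1}$.

**Theorem 3.** Let $m\ge3$ and $\kappa\le1/(2m-1)$. In $\mathbb R^m$,

$$\lim_{T\to0}E_{\rm det}=J\kappa\rho.$$

The limit is approached by a translating formation. In particular, it equals $2\kappa\rho/\sqrt3$ in three dimensions when $\kappa\le1/5$.

The lower bound needs a slow rigid motion of a simplex that keeps UAV 1 on its axis.

**Lemma 3.** Let $\mathbf n_1,\dots,\mathbf n_m\in\mathbb R^m$ be unit vectors at pairwise distance $2\kappa'$, where $0<\kappa'\le1/(2m-1)$ and $m\ge3$. Let $\bar{\mathbf n}=\sum_j\mathbf n_j$. For every $v$, there are a skew-symmetric matrix $\Omega$ and a number $t$ such that

$$|v+\Omega\mathbf n_j+t\bar{\mathbf n}|\le\kappa'|v|\quad(1\le j\le m),\qquad \|\Omega\|+|t\bar{\mathbf n}|\le C|v|,$$

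where $C$ depends only on $m$.

*Proof.* Take $|v|=1$ and put $q=2\kappa'^2$. Then $q(m+1)\le1/3$, and

$$\Big|\sum_lx_l\mathbf n_l\Big|^2=q\sum_lx_l^2+(1-q)\Big(\sum_lx_l\Big)^2.\tag{14}$$

In particular, the $\mathbf n_l$ form a basis.

Put $c_j=\langle v+t\bar{\mathbf n},\mathbf n_j\rangle$. Changing $t$ shifts all $c_j$ equally. Choose $t$ and relabel so that $c_1=-c_2=\max_j|c_j|$.

The Gram matrix of the vectors $\mathbf n_j-\bar{\mathbf n}/m$ has norm $q$. Hence $\sum_j(c_j-\bar c)^2\le2\kappa'^2$, where $\bar c$ is the mean. Keeping only the indices $1,2,j$ and minimizing over $\bar c$ gives

$$c_1^2+\tfrac13c_j^2\le\kappa'^2,\qquad\text{so}\qquad c_j^2\le\tfrac34\kappa'^2\qquad(j\ge3).\tag{15}$$

Define a matrix $B$ by $B_{jj}=c_j$ and the following rules. The off-diagonal entries of rows 1 and 2 are zero. For $j\ge3$, set $B_{jl}=c_j+c_l$ if $l\le2$, and $B_{jl}=c_j$ if $l\ge3$. Then $B_{jl}+B_{lj}=c_j+c_l$ for all $j,l$.

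Define vectors $w_j$ and the matrix $\Omega$ by

$$\langle w_j,\mathbf n_l\rangle=qB_{jl}+(1-q)c_j,\qquad \Omega\mathbf n_j=w_j-v-t\bar{\mathbf n}.$$

Then $\langle\Omega\mathbf n_j,\mathbf n_l\rangle+\langle\Omega\mathbf n_l,\mathbf n_j\rangle=0$, so $\Omega$ is skew-symmetric. By (14) and the Cauchy–Schwarz inequality,

$$|w_j|^2\le q\sum_lB_{jl}^2+(1-q)c_j^2=c_j^2+q\sum_{l\ne j}B_{jl}^2.$$

For $j\le2$, the right side is $c_1^2\le\kappa'^2$. For $j\ge3$, (15) gives

$$|w_j|^2\le c_j^2+q\big(2c_1^2+(m-1)c_j^2\big)\le\tfrac34\kappa'^2\big(1+q(m+1)\big)\le\kappa'^2.$$

Finally, $|\Omega(\mathbf n_j-\mathbf n_l)|=|w_j-w_l|\le|\mathbf n_j-\mathbf n_l|$. These differences are the edges of a regular simplex, and they span $\bar{\mathbf n}^\perp$. So $\Omega$ is bounded on $\bar{\mathbf n}^\perp$, and skew-symmetry bounds it on all of $\mathbb R^m$. The bound on $t\bar{\mathbf n}=w_1-v-\Omega\mathbf n_1$ follows. ∎

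*Proof of Theorem 3.*

*1) Lower bound.* Fix $\eta\in(0,\kappa)$, a small $h$, and a controller. Suppose the target path has been fixed up to a time $k$ at which the standoff already holds. We continue it along $m$ branches of the form

$$p_0^j-p_1=x_j=D\mathbf n+\varrho\,\boldsymbol\delta_j.$$

Here $\mathbf n$ is a unit vector, and the unit vectors $\boldsymbol\delta_j$ form a regular simplex centered at $0$ in $\mathbf n^\perp$. All branches have the range $d=\sqrt{D^2+\varrho^2}$, so they produce the same UAV motion.

To start, write $p_0(k)-p_1(k+1)=D\mathbf n$ and let branch $j$ move by $\kappa h\boldsymbol\delta_j$.

The bearings $\mathbf n_j=x_j/d$ are at pairwise distance $2\kappa'$, where $\kappa'=\varrho/(Jd)$. As long as

$$d\ge\rho/2,\qquad \varrho\le\rho,\qquad \kappa'\le\kappa-\eta,\tag{16}$$

apply Lemma 3 to the step $v$ of UAV 1, and replace $x_j$ by

$$e^{\Omega/d}\big(x_j+t\bar{\mathbf n}+\tfrac12\eta h\,\boldsymbol\delta_j\big).$$

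Since $\bar{\mathbf n}$ is parallel to $\mathbf n$, this preserves the form of the branches and increases $\varrho$ by $\eta h/2$. Branch $j$ moves by

$$v+\Omega\mathbf n_j+t\bar{\mathbf n}+\tfrac12\eta h\,\boldsymbol\delta_j+O(h^2/\rho).$$

This has length at most $\kappa h$ when $h\le c\eta\rho$.

Since $\varrho$ keeps growing, (16) eventually fails in one of three ways.

- If $d<\rho/2$, every branch has error at least $\rho/2>J\kappa\rho$.
- If $\varrho>\rho$, some branch has error at least $\rho$, because the simplex has circumradius $\varrho$.
- If $\kappa'>\kappa-\eta$, note that the mean of the $\mathbf n_j$ has length $|D|/d$. Some $\mathbf n_j$ therefore makes an angle of at least $\arcsin(\varrho/d)$ with $p-p_1$. That branch has error at least $\rho\varrho/d>J(\kappa-\eta)\rho$.

Keep a branch with error at least $J(\kappa-\eta)\rho$ and repeat the construction. This produces one admissible path with $\limsup|\tilde p|\ge J(\kappa-\eta)\rho$.

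*2) Upper bound.* Define acute angles $\beta,\tau$ by $\sin\beta=J\kappa$ and $\sin\tau=\sqrt6\,\kappa$. Since $1+J<\sqrt6$, we have $\tau>\alpha+\beta$. The assumption on $\kappa$ gives

$$\frac{\cos\tau\cos\beta}{m-1}\ge\frac{2\kappa(1-6\kappa^2)}{1-\kappa}\ge1.9\kappa,\qquad \sin\tau\sin\beta\le0.7\kappa.$$

Hence there is $\gamma>0$ such that, for every small $\varepsilon>0$ and all $\theta\in[0,\beta+2\varepsilon]$,

$$\sin(\tau-\theta)\ge\kappa+\gamma,\qquad \frac{\cos\tau\cos\theta}{m-1}-\sin\tau\sin\theta\ge\kappa+\gamma.\tag{17}$$

Choose $\eta\in(0,1)$ with $(\kappa+\eta)/(1-\eta)<\sin(\beta+\varepsilon)/J$. Choose a finite set $\mathcal D$ of unit vectors such that $\max_{g\in\mathcal D}\langle g,y\rangle\ge(1-\eta)|y|$ for every $y$. Let $N=\lceil(2|\mathcal D|+1)/\gamma\rceil$ and $L=2(N+|\mathcal D|)h$.

Assemble a formation with $|p_1-p|=\rho$, and acquire the target with $r=\rho\cos\beta$. Write bearings as $\cos\theta\,\mathbf a+\sin\theta\,\boldsymbol\delta$, with $\theta\in[0,\pi]$ and a unit vector $\boldsymbol\delta\perp\mathbf a$. We define a cycle that preserves

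$$|d-r|\le L,\qquad \theta\le\beta+2\varepsilon.\tag{18}$$

By Lemma 2, (18) holds initially when $h$ is small. Set $\sigma$ as in Section IV-B.

The cycle begins with one step $hg$ for each $g\in\mathcal D$. Let $\Delta_gd$ be the resulting range increments. By Lemma 1, for small $h$, the true bearing $\mathbf n_0$ at the start of the cycle belongs to

$$S=\big\{\mathbf n:\ |\mathbf n|=1,\ \ |\Delta_gd/h+\langle g,\mathbf n\rangle|\le\kappa+\eta\ \text{ for all }g\in\mathcal D\big\}.$$

This set has diameter at most $2(\kappa+\eta)/(1-\eta)$.

Let $S'$ be the compact set of directions $\boldsymbol\delta$ of those bearings in $S$ with $\beta+\varepsilon\le\theta\le\beta+2\varepsilon$. Two such bearings are at least $\sin(\beta+\varepsilon)|\boldsymbol\delta-\boldsymbol\delta'|$ apart. Hence $|\boldsymbol\delta-\boldsymbol\delta'|<2/J$, which means $\langle\boldsymbol\delta,\boldsymbol\delta'\rangle>-1/(m-1)$.

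Suppose $S'$ is nonempty. A convex combination $y$ of $l\ge2$ of its points, with positive weights $\lambda_j$, satisfies

$$|y|^2>\frac{m\sum_j\lambda_j^2-1}{m-1}\ge\frac{m/l-1}{m-1}.$$

By Carathéodory's theorem, $l\le m$ points suffice in $\mathbf a^\perp$. Hence $0\notin\operatorname{conv}S'$. The point $y_*$ of this hull nearest to $0$ lies in a supporting hyperplane, so it needs at most $m-1$ points. Thus $|y_*|\ge1/(m-1)$, and $\mathbf e=y_*/|y_*|$ satisfies

$$\langle\mathbf e,\boldsymbol\delta\rangle\ge1/(m-1)\qquad(\boldsymbol\delta\in S').$$

If $S'$ is empty, take any unit vector $\mathbf e\perp\mathbf a$. The cycle ends with $N$ steps equal to $h(\cos\tau\,\mathbf e+\sigma\sin\tau\,\mathbf a)$.

Let $Y$ be the change of $p_0-p_1$ over the cycle, so $|Y|\le L$. The first inequality in (17) gives

$$\sigma\langle Y,\mathbf n_0\rangle\le(2|\mathcal D|-\gamma N)h\le-h.$$

If $\mathbf n_0$ has $\theta\ge\beta+\varepsilon$, the second inequality likewise gives

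$$\langle Y,\cos\theta\,\boldsymbol\delta-\sin\theta\,\mathbf a\rangle\le-h.$$

Up to $O(h^2)$, these inner products are the change of range and $d$ times the change of $\theta$. For small $h$, the range therefore moves toward $r$, and $\theta$ decreases whenever $\theta\ge\beta+\varepsilon$. In all cases $\theta$ changes by $O(h)$, which is less than $\varepsilon$. So (18) is preserved.

It follows that $|\tilde p|\le\rho\sin\beta+2\varepsilon\rho+O(h)$ after acquisition. Let $h\to0$ and then $\varepsilon\to0$. ∎

### D. Tracking Error under Randomized Control

Theorem 1 applies to each fixed seed of a randomized controller, but the resulting path depends on that seed. We now suppose that the target's step $w(k)$ cannot depend on the simultaneous probe $\xi(k)$. It may depend on the entire past. Formally, the positions at time $k$, all earlier probes and $w(k)$ are adapted to a filtration $(\mathcal F_k)$, and $\xi(k)$ is independent of $\mathcal F_k$.

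**Theorem 4.** In the plane, let $\varepsilon_0=\rho^{2/3}h^{1/3}$.

(a) Under (6), there are $c,C$, depending only on $\kappa$ and $\nu$, such that for $h\le c\rho$ the controller of Section IV-C gives

$$\limsup_{k\to\infty}\mathbb E\exp\big(c|\tilde p(k)|/\varepsilon_0\big)\le C$$

for all initial positions and every such admissible target.

(b) There is an absolute constant $c$ such that, for $h\le c\rho$ and every randomized controller with standoff $\rho$, some admissible path fixed in advance has $\limsup_k\mathbb E|\tilde p(k)|\ge c\kappa\varepsilon_0$.

Hence, for fixed $\kappa\in(0,1)$, $E_{\rm rand}$ has order $\rho^{2/3}(UT)^{1/3}$ as $T\to0$.

*Proof of (a).* Put $\varepsilon=Nh\in[\varepsilon_0,2\varepsilon_0]$, so that $\rho/\sqrt N\le\varepsilon$. Let $x=p_0-p_1$. Condition on $\mathcal F_{k_0}$ at the start of a cycle, and write $d_0=d(k_0)$ and $\tilde p=\tilde p(k_0)$.

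If $d_0=0$, the estimate (7) is exact. Otherwise, let $\mathbf n_0=x(k_0)/d_0$. During probing, $\Delta x=w-\Delta r_1-h_c\xi$ has length at most $2h$. Lemma 1 gives

$$|\Delta d-\langle\Delta x,\mathbf n_0\rangle|\le8Nh^2/d_0.$$

The vectors $X_k=-(2/h_c)\,\xi(k)\langle\Delta x(k),\mathbf n_0\rangle$ satisfy $\mathbb E[X_k\mid\mathcal F_k]=\mathbf n_0$ and $|X_k|\le4/(1-\nu)$. Martingale differences are orthogonal, and $d_0\le\rho+|\tilde p|$. With $A=20/(1-\nu)$, we obtain

$$\mathbb E|\hat p-\tilde p|\le\frac{4d_0/\sqrt N+16\varepsilon}{1-\nu}\le A\Big(\frac{|\tilde p|}{\sqrt N}+\varepsilon\Big).\tag{19}$$

During the cycle, the target moves by at most $\kappa(Q+1)\varepsilon$, and probing moves the center by at most $\varepsilon$. If $|\tilde p|\ge Q\varepsilon$, then (1) gives

$$|\tilde p_{\rm end}|-|\tilde p|\le-Q(1-\kappa-\nu)\varepsilon+2\varepsilon+2Q\varepsilon\frac{|\hat p-\tilde p|}{|\tilde p|}.$$

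Take $h/\rho$ so small that $\sqrt N\ge4QA$. By (19), the conditional mean of the right side is at most $-\varepsilon$ whenever $|\tilde p|\ge4QA\varepsilon$.

We finish with the drift argument of [17]. Let $Z_l=|\tilde p|/\varepsilon$ at the start of cycle $l$. Within a cycle, $|\tilde p|/\varepsilon$ changes by at most $\Lambda=2(Q+1)$. Put $\lambda=1/(2\Lambda^2)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb Ee^{\lambda Z_{l+1}}\le(1-\lambda/2)\,\mathbb Ee^{\lambda Z_l}+e^{\lambda(4QA+\Lambda)}.$$

Iterating, and adding $\Lambda$ for times inside a cycle, proves (a).

*Proof of (b).* We use a random target and Le Cam's two-point method [18].

*1) The target.* Let $\mu=\kappa h/2$. Fix a smooth radial function $g\ge0$ supported in the unit disk, with $\int g^2=1$. The density $F(y)=\mu^{-2}g(y/\mu)^2$ satisfies, for every shift $\epsilon$,

$$\int\sqrt{F(y)F(y+\epsilon)}\,dy\ge1-C_2|\epsilon|^2/\mu^2,\qquad C_2=\tfrac12\int|\nabla g|^2.\tag{20}$$

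Divide time into epochs of length $N=\lfloor(10C_2)^{-1/3}(\rho/h)^{2/3}\rfloor$. In each epoch, draw $\Theta$ uniformly from the disk of radius $\mu$. The steps $w_0,\dots,w_{N-1}$ of the epoch equal $\Theta$ plus independent samples from $F$. All draws are independent of the past and of the seed. This target is admissible.

*2) A transformation that preserves the ranges.* Fix an epoch in which the standoff holds, and condition on the seed and the past. Index time within the epoch by $l$, and put $x_l=p_0(l)-p_1(l)$. Suppose first that $d_0=|x_0|\ge\rho/2$. With $\lambda=\mu/10$ and $\phi_l=l\lambda/d_0$, define

$$x_l'=e^{\mathrm i\phi_l}x_l,\qquad w_l'=v(l)+x'_{l+1}-x'_l,\qquad \Theta'=\Theta+\mathrm i\lambda x_0/d_0.$$

By induction, the steps $w'$ produce the same ranges and the same UAV motion as the steps $w$. Direct calculation gives $w_l'-\Theta'=e^{\mathrm i\phi_{l+1}}(w_l-\Theta)+\epsilon_l$, where

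$$\epsilon_l=(e^{\mathrm i\phi_{l+1}}-1)(\Theta-v(l))+(e^{\mathrm i\phi_{l+1}}-e^{\mathrm i\phi_l})x_l-\mathrm i\lambda x_0/d_0.$$

The vector $\epsilon_l$ depends only on $\Theta,w_0,\dots,w_{l-1}$. So the map $\Psi:(\Theta,w)\mapsto(\Theta',w')$ is triangular, and it is a rigid motion in each successive variable. It is therefore a bijection that preserves Lebesgue measure.

Let $P$ be the density of $(\Theta,w)$, and let $P'=P\circ\Psi$, which is also a density. On the support of $P$ we have $|x_l-x_0|\le2Nh$, and hence

$$|\epsilon_l|\le2h\phi_N+2Nh\lambda/d_0+\lambda\phi_N\le5Nh\lambda/d_0\le\mu Nh/\rho.$$

Integrate over $w_{N-1},\dots,w_0$ in turn, using (20) and the radial symmetry of $F$. Then integrate over $\Theta$, noting that a shift by $\lambda$ uncovers an area of at most $2\mu\lambda$ of the disk. This gives

$$\int\sqrt{PP'}\ge\Big(1-\frac1{5\pi}\Big)\Big(1-C_2\frac{N^2h^2}{\rho^2}\Big)^N\ge0.83.$$

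By the Cauchy–Schwarz inequality, $\int\min(P,P')\ge\frac12\big(\int\sqrt{PP'}\big)^2>1/3$.

*3) The error.* For small $h/\rho$, on the support of $P$, the two final target positions are separated by

$$|x_N|\,|e^{\mathrm i\phi_N}-1|\ge\frac{d_0}2\cdot\frac{2\phi_N}\pi=\frac{\lambda N}\pi.$$

They share the same formation center, so one of them has error at least $\eta=\lambda N/(2\pi)$. Let $H$ be the event that the final error is at least $\eta$. Then

$$2\,\mathbb P(H)=\int\mathbf 1_HP+\int(\mathbf 1_H\circ\Psi)P'\ge\int\min(P,P')>1/3.$$

If instead $d_0<\rho/2$, the error at the start of the epoch is already at least $\rho/2\ge\eta$.

Let $q_j$ be the unconditional probability that the error is at least $\eta$ at the start of epoch $j$. We have shown that $q_{j+1}\ge(1-q_j)/6$ for large $j$. Hence $\limsup q_j\ge1/7$.

By the reverse Fatou lemma, some fixed path satisfies $\limsup_k\mathbb P(|\tilde p(k)|\ge\eta)\ge1/7$, where the probability is now over the seed alone. Since $\eta\ge c\kappa\varepsilon_0$, this proves (b). ∎

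## VI. NUMERICAL EXAMPLES

The following values are evaluated from the theorems; no simulations or experiments are reported.

Under deterministic control, a regular triangle, square and hexagon can keep the target enclosed only if $U/U_0$ exceeds $2$, $\sqrt2$ and $2/\sqrt3$, respectively. With fast sampling, these conditions are also sufficient.

For $\rho=4$ m and $\kappa=1/5$, the limiting deterministic error is $0.8$ m in the plane and about $0.92$ m in three dimensions. The optimal randomized error in the plane tends to zero with $T$.

## VII. CONCLUSION

One range sensor is enough to track any slower target with a formation, without knowledge of the target's velocity. In the plane, the deterministic limit is an arc of half-angle $\arcsin\kappa$. This arc determines the optimal error $\kappa\rho$ and the enclosing threshold $\cos(\pi/n)$. For $\kappa\le1/(2m-1)$, a simplex plays the same role in $\mathbb R^m$. Unpredictable probing reduces the planar error to the optimal order $T^{1/3}$.

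The controllers rely on first-order dynamics and fast sampling, and the constants in the remainder terms are not optimized. Collisions are not modeled, and deterministic acquisition brings UAV 1 close to the target once. The exact value in three dimensions for $\kappa>1/5$, and the corresponding limits under bounded acceleration, are not determined here.

## REFERENCES

[1] X. Liu, K. Liu, T. Hu and Q. Zhang, "Formation control for moving target enclosing via relative localization," arXiv:2307.15510, 2023.

[2] T.-M. Nguyen, Z. Qiu, T. H. Nguyen, M. Cao and L. Xie, "Persistently excited adaptive relative localization and time-varying formation of robot swarms," *IEEE Trans. Robot.*, 36(2), 2020.

[3] X. Liu, D. Zhang, Q. Zhang and T. Hu, "Formation control for enclosing and tracking via relative localization," arXiv:2410.14407, 2024.

[4] X. Liu, L. Li, X. Zhou, T. Hu and Q. Zhang, "Cooperative circumnavigation for multiple unmanned surface vehicles without external localization," arXiv:2606.04518, 2026.

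[5] I. Shames, S. Dasgupta, B. Fidan and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Autom. Control*, 57(4), 2012.

[6] A. S. Matveev, M. C. Hoy and A. V. Savkin, "Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields," arXiv:1502.02224, 2015.

[7] F. Dong, K. You et al., "Coordinate-free circumnavigation of a moving target via a PD-like controller," arXiv:2002.06507, 2020.

[8] F. Liu, S. Yuan, W. Meng, R. Su and L. Xie, "Non-cooperative stochastic target encirclement by anti-synchronization control via range-only measurement," arXiv:2502.05440, 2025.

[9] D. Patra, P. Surve, A. R. Hota and S. D. Bopardikar, "Encirclement guaranteed finite-time capture against unknown evader strategies," arXiv:2603.15278, 2026.

[10] T. L. Song, "Observability of target tracking with range-only measurements," *IEEE J. Ocean. Eng.*, 24(3), 1999.

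[11] D. Pillon, A.-C. Perez-Pignol and C. Jauffret, "Observability: range-only vs. bearings-only target motion analysis for a leg-by-leg observer's trajectory," *IEEE Trans. Aerosp. Electron. Syst.*, 52(4), 2016.

[12] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[13] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, 63, 2014.

[14] O. N. Granichin, "Randomized algorithms for stochastic approximation under arbitrary disturbances," *Autom. Remote Control*, 63(2), 2002.

[15] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, 60(6), 2015.

[16] H. Jung, "Über die kleinste Kugel, die eine räumliche Figur einschliesst," *J. Reine Angew. Math.*, 123, 1901.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 14(3), 1982.

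[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
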